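# Exact surrogate designs from i.i.d. data via determinantal priority sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate random designs are determinantal point processes under which the minimum norm estimator has exact formulas for its mean and its mean squared error. They are defined through the unknown data distribution, whereas the data one can collect are i.i.d. We show how to select a surrogate design from i.i.d. data, and we determine how many samples this takes. If leverage scores are at most $K$, then a sample of Poisson$(t)$ size in $\mathbb R^d$ yields the $d$-point design with total variation error at most $1-(1-e^{-t/K})^d$. This is the exact minimax value for all $t$, $d$ and $K\ge d$. It is attained by a rule that knows nothing about the distribution, and knowing the distribution does not improve it. We then remove the error entirely: the minimax expected cost of an exact sample is $\Theta(K\log(2d\kappa))$ for $K\ge 2d+2$, where $\kappa$ measures the looseness of an a priori norm bound. Earlier exact methods need either the covariance matrix itself or on the order of $Kd$ samples. Our upper bounds extend to the over-parameterized regime, with the effective dimension in place of $d$. They rest on a structural result: every i.i.d. design of Poisson size is an exact mixture of determinantal designs.

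## 1 Introduction

Linear regression with an i.i.d. design has few exact formulas. Outside of special distributions, the Moore–Penrose estimator $X^\dagger y$ has no closed form for its mean or its mean squared error (MSE). Dereziński, Liang and Mahoney (2019), cited below as [DLM], found that this changes when the design is reweighted by a determinant. Under their *surrogate design*, the mean of $X^\dagger y$ is exactly a population ridge solution, and the MSE is an explicit function of the covariance that traces the double descent curve.

This leaves open how the surrogate is related to data that one can actually observe. [DLM] prove that the two MSEs agree asymptotically for well-conditioned designs with independent sub-Gaussian components. For general distributions no such agreement can hold, since the i.i.d. risk is not a function of the covariance. One may instead try to *produce* the surrogate, by inspecting unlabeled i.i.d. points and keeping some of them. The exact formulas would then describe a real procedure. The obstacle is that the probability of keeping a point depends on the unknown covariance, and errors in estimating it accumulate over the selected points.

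We show that the covariance does not have to be estimated. We construct a selection rule, *determinantal priority sampling*, that returns a subset of the sample together with an auxiliary vector $u$. Given $u$, the subset is exactly a surrogate design for the data distribution restricted to the set $\{x:|x^\top u|<1\}$. This set misses an exponentially small part of the distribution. As a result, the hardest instance of the selection problem is the coupon collector's problem.

### 1.1 Main results: optimal selection and exact sampling

Let $\mu$ be a probability measure on $\mathbb R^d$ with finite second moment matrix $\Sigma=\mathbb E_\mu[xx^\top]$. Fix $\lambda\ge0$ with $\Sigma+\lambda I\succ0$. The ridge leverage score and the effective dimension are
$$\ell(x)=x^\top(\Sigma+\lambda I)^{-1}x,\qquad n=\mathbb E_\mu[\ell]=\operatorname{tr}\big(\Sigma(\Sigma+\lambda I)^{-1}\big).$$

We write $\bar X\sim D(\mu,\lambda)$ for the surrogate design with implicit regularization $\lambda$ (Definition 1). Its expected size is $n$, and it is the design called $S_\mu^n$ in [DLM]. For $\lambda=0$ it has exactly $d$ points, with density proportional to $\det(\bar X)^2$ relative to $\mu^d$. We write $X\sim\mathrm{Poi}(t\mu)$ for a Poisson$(t)$ number of i.i.d. rows drawn from $\mu$.

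A *selection rule* is a randomized map that returns a subset $\hat X$ of the rows of $X$, or reports failure. Our first result needs no further assumption on $\mu$.

**Theorem 1 (Optimal selection).** *There is a selection rule, whose only inputs are $X\sim\mathrm{Poi}(t\mu)$ and the number $t\lambda$, such that for every $\mu$ and every event $E$,*
$$\Pr\{\hat X\in E\}\ \ge\ \mathbb E\Big[\mathbf 1_{[\bar X\in E]}\prod_{x\in\bar X}\big(1-e^{-t/\ell(x)}\big)\Big].\tag{1}$$
*In particular $d_{\rm TV}(\hat X,\bar X)\le\mathbb E_\mu[\ell\,e^{-t/\ell}]$, which is at most $ne^{-t/K}$ if $\ell\le K$. For $\lambda=0$, all $t>0$ and all $K\ge d$, this rule attains*
$$\min_{\rm rules}\ \sup_{\mu:\ \ell\le K}\ d_{\rm TV}(\hat X,\bar X)\ =\ 1-\big(1-e^{-t/K}\big)^d.\tag{2}$$
*The value in (2) is the same if the rule is allowed to depend on $\mu$.*

Thus $K\log(n/\epsilon)$ samples suffice for error $\epsilon$, with leading constant one. The right side of (2) is the probability of missing one of $d$ coupons that have probability $1/K$ each. The proof, and a version for fixed sample size, are in Appendix B.

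A small total variation error does not transfer formulas for expectations, because $X^\dagger y$ is unbounded. Our second result therefore produces the surrogate with no error, by reading an i.i.d. stream up to a stopping time. This requires some prior information.

**Assumption 1 (Known bounds).** We are given $a>0$, $K\ge1$, $\kappa\ge1$ and $N$ such that $\Sigma+\lambda I\succeq aI$ and $n\le N$, and such that $\ell(x)\le K$ and $\|x\|^2\le\kappa Ka$ hold $\mu$-almost surely.

One can always take $N=\min(d,K)$. If $\|x\|\le R$ and $0<\lambda\le R^2$, the assumption holds with $a=\lambda$, $K=R^2/\lambda$ and $\kappa=1$, so nothing about $\Sigma$ has to be known.

**Theorem 2 (Exact sampling).**

*(a) Under Assumption 1, there is an algorithm that reads $T$ i.i.d. samples from $\mu$ and returns a subset of them whose law is exactly $D(\mu,\lambda)$. For an absolute constant $C$,*
$$\mathbb E[T]\le CK\log\big((N+2)\kappa\big).$$

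*(b) Let $\lambda=0$, $N=d$ and $K\ge2d+2$. Every algorithm that selects an exact sample for all $\mu$ satisfying Assumption 1 has, for one such $\mu$,*
$$\mathbb E[T]\ge\tfrac13K\log\big((d+1)(\kappa+1)\big).$$

For well-spread features, with $K=O(d)$ and $\kappa$ polynomial in $d$, the cost is $O(d\log d)$. Earlier exact samplers that do not know $\Sigma$ use on the order of $d^2$ samples. The proof is in Appendix C.

The algorithm never looks at responses, so these need to be queried only at the selected points. Combining it with Lemma 1 below and with Theorem 1 of [DLM] gives the following.

**Corollary 1 (Exact formulas for i.i.d. data).** *Let $\hat X$ be the output in Theorem 2, and let $\hat y$ be its responses, of which there are $n$ on average. For any response model with $\mathbb E[\|x\||y|]<\infty$,*
$$\mathbb E[\hat X^\dagger\hat y]=(\Sigma+\lambda I)^{-1}\mathbb E[xy].$$
*Suppose also that $\lambda>0$ and that the assumptions of [DLM] hold: $\mu$ is in general position, and $y$ equals $x^\top w^*$ plus homoscedastic noise of variance $\sigma^2$. Then*
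$$\mathbb E\|\hat X^\dagger\hat y-w^*\|^2=\frac{\sigma^2}{\lambda}\Big(1-\det\big(\Sigma(\Sigma+\lambda I)^{-1}\big)\Big)+\lambda\,w^{*\top}(\Sigma+\lambda I)^{-1}w^*.$$

The over-determined surrogate of expected size $m>d$ is $D(\mu,0)$ together with Poisson$(m-d)$ i.i.d. points [DLM, Lemma 7]. So Theorem 2 realizes both sides of the double descent curve.

Our third result describes the whole i.i.d. design, with no points discarded. Here $\mathcal{CN}$ denotes the circularly symmetric complex Gaussian distribution.

**Theorem 3 (I.i.d. designs are mixtures of surrogates).** *Let $\lambda>0$ and $X\sim\mathrm{Poi}(t\mu)$. Given $X$, draw $u\sim\mathcal{CN}\big(0,(X^\top X+t\lambda I)^{-1}\big)$, and put $\mu_u(dx)=e^{-|x^\top u|^2}\mu(dx)$. Conditionally on $u$, the design $X$ is distributed as the union of independent draws from $D(\mu_u,\lambda)$ and $\mathrm{Poi}(t\mu_u)$. If $\mathbb E[\|x\||y|]<\infty$, then*
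$$\mathbb E\big[(X^\top X+t\lambda I)^{-1}X^\top y\big]=\mathbb E_u\Big[\Big(\mathbb E_x\big[e^{-|x^\top u|^2}xx^\top\big]+\lambda I\Big)^{-1}\mathbb E_{x,y}\big[e^{-|x^\top u|^2}xy\big]\Big].$$

The density of $u$ is given in (6). For every distribution, the mean of sample ridge regression is therefore an average of reweighted population ridge solutions. Theorems 1 and 2 come from replacing the weight $e^{-|x^\top u|^2}$ by one that is constant on nearly all of the data.

## 2 Related work

**Double descent and deterministic equivalents.** Surrogate designs and their expectation formulas are due to [DLM]. Cheng and Montanari (2022) and Misiakiewicz and Saeed (2024) give non-asymptotic approximations to the risk of i.i.d. designs under concentration assumptions on the features. Those results compare risks at equal sample size. Ours relate the laws of the designs without any concentration assumption, at the price of extra unlabeled points.

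**Sampling determinantal point processes.** The chain rule sampler of Hough et al. (2006), implemented by rejection, uses about $K\log d$ proposals (see Barthelmé et al., 2023), but it requires $\Sigma$ exactly. Dereziński, Warmuth and Hsu (2022) sample $D(\mu,0)$ from about $Kd$ points, given a covariance estimate of relative accuracy about $d^{-1/2}$.

Intermediate sampling (Dereziński, 2019; Dereziński, Calandriello and Valko, 2019; Calandriello et al., 2020) is exact even when the kernel is only approximated. It accepts or rejects a whole pool, whose size in our setting is of order $Kn$. Our Lemma 6 is a variant of that method, which we invoke only rarely. Anari, Liu and Vuong (2022) reach a pool size that is nearly linear in $K$ on finite ground sets, using a Markov chain whose output is approximate.

Exact simulation from an unknown source is the subject of Bernoulli factories (Nacu and Peres, 2005). We use the linear factory of Huber (2016). Combinatorial factories (Paes Leme and Niazadeh, 2026) output sets with prescribed marginals, whereas we prescribe the joint law.

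**Priority sampling and dimensional reduction.** In one dimension our rule is priority sampling (Ohlsson, 1998; Duffield et al., 2007). Its normalization in higher dimensions, Lemma 2, is a form of the dimensional reduction identity of Parisi and Sourlas (1979). Closely related are the forest-root formula of Brydges and Imbrie (2003), the invariance lemma of Kenyon and Winkler (2009), and their extensions to hyperplane arrangements (Mészáros and Postnikov, 2013; Helmuth, 2016). The integral in Theorem 3 is of the type used in supersymmetric treatments of sparse matrices (Mirlin and Fyodorov, 1991).

We include an elementary proof of Lemma 2, but we do not claim the identity as new. Our contribution is to use its terms as selection probabilities, and to derive the optimal samplers from them.

## 3 Surrogate random designs

**Preliminaries.** We identify a finite multiset of points with the matrix that has these points as rows. The rows indexed by $S$ form $X_S$. If $Z$ has $k\le d$ rows, let
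$$\Delta_\lambda(Z)=\lambda^{d-k}\det(ZZ^\top),$$
where $0^0=1$ and the empty determinant is $1$. For $k>d$ let $\Delta_\lambda(Z)=0$. For a finite measure $\nu$ with finite second moments, write
$$\Sigma_\nu=\int xx^\top d\nu,\qquad\int F\,d\nu^*=\sum_{k\ge0}\frac1{k!}\int F\,d\nu^k.$$

Let $X\sim\mathrm{Poi}(\nu)$ be a Poisson process with intensity $\nu$. We use two standard facts (Last and Penrose, 2017), of which the first is the multivariate Mecke formula. For $F,G\ge0$ and $0\le h\le1$,
$$\mathbb E\sum_SF(X_S,X_{S^c})=\int\mathbb E[F(Z,X)]\,\nu^*(dZ),\tag{3}$$
$$\mathbb E\Big[G(X)\prod_{x\in X}h(x)\Big]=e^{-\int(1-h)d\nu}\,\mathbb E[G(X')],\qquad X'\sim\mathrm{Poi}(h\nu).\tag{4}$$

For $u\in\mathbb C^d$, put $q_u(x)=|x^\top u|^2$. For real $A\succ0$, the law $\mathcal{CN}(0,A^{-1})$ has density $\pi^{-d}\det(A)e^{-u^*Au}$. Under this law, $q_u(x)$ is exponential with mean $x^\top A^{-1}x$. The symbols $C$ and $O(\cdot)$ involve only absolute constants.

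**Definition 1.** If $\Sigma_\nu+\lambda I\succ0$, the design $D(\nu,\lambda)$ has law
$$\frac{\Delta_\lambda(Z)\,\nu^*(dZ)}{\det(\Sigma_\nu+\lambda I)}.$$

For a probability measure in general position, this is the definition of [DLM]. We need their basic identities for arbitrary finite measures, so we repeat the short proof in Appendix A.

**Lemma 1.** *We have $\int\Delta_\lambda\,d\nu^*=\det(\Sigma_\nu+\lambda I)$. If $A=\Sigma_\nu+\lambda I\succ0$ and $Z\sim D(\nu,\lambda)$, then for bounded $f$, and for responses with $\int\|x\|\,\mathbb E[|y|\mid x]\,d\nu<\infty$,*
$$\mathbb E\sum_{x\in Z}f(x)=\int f(x)\,x^\top A^{-1}x\,d\nu,\qquad\mathbb E[Z^\dagger y]=A^{-1}\int x\,\mathbb E[y\mid x]\,d\nu.$$

For $\nu=\sum_ia_i\delta_{x_i}$, the first identity is the Cauchy–Binet expansion
$$\det\Big(\lambda I+\sum_ia_ix_ix_i^\top\Big)=\sum_S\Delta_\lambda(X_S)\prod_{i\in S}a_i.$$

## 4 Determinantal priority sampling

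This section introduces the selection rule. Its lemmas are proved in Appendix A. Let $\psi$ be a bounded probability density on $[0,\infty)$, with tail $\Psi(q)=\int_q^\infty\psi$.

**Definition 2.** Let $X$ have rows $x_1,\dots,x_m$, and let $\alpha\ge0$. The *$\psi$-rule* fails if $X^\top X+\alpha I$ is singular. Otherwise it draws a set $S\subseteq[m]$ and a vector $u\in\mathbb C^d$ with joint density
$$p(S,u\mid X)=\pi^{-d}\,\Delta_\alpha(X_S)\,e^{-\alpha\|u\|^2}\prod_{i\in S}\psi\big(q_u(x_i)\big)\prod_{i\notin S}\Psi\big(q_u(x_i)\big).\tag{5}$$
*Determinantal priority sampling* is the case $\psi=\mathbf 1_{[0,1)}$.

Formula (5) contains no normalizing constant. Such a constant would depend on the whole sample and would distort the law of $X_S$. The next lemma shows that none is needed.

**Lemma 2.** *If $X^\top X+\alpha I\succ0$, then $\sum_S\int p(S,u\mid X)\,du=1$.*

**Example 1.** Let $d=1$ and $\alpha=0$. The rule draws independent $s_i\sim\psi$ and selects the index that minimizes $s_i/x_i^2$. The minimum is $|u|^2$.

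**Example 2.** Let $\psi(q)=e^{-q}$. Then $S$ and $u$ are independent given $X$, with $\Pr(S)\propto\Delta_\alpha(X_S)$ and $u\sim\mathcal{CN}(0,(X^\top X+\alpha I)^{-1})$. This is ordinary determinantal sampling from the pool.

Apart from the determinant, (5) is a product over the points. Its average over an i.i.d. sample can therefore be computed exactly.

**Lemma 3 (Conditional law).** *Apply the $\psi$-rule with $\alpha=t\lambda$ to $X\sim\mathrm{Poi}(t\mu)$. Put*
$$\mu_u=\psi(q_u)\mu,\qquad\Sigma_u=\Sigma_{\mu_u},\qquad V(u)=t\,\mathbb E_\mu[1-\Psi(q_u)].$$
*Restricted to the event that the rule does not fail, $u$ has the sub-probability density*
$$p_{t,\lambda}(u)=(t/\pi)^d\det(\Sigma_u+\lambda I)\,e^{-t\lambda\|u\|^2-V(u)}.\tag{6}$$
*Given $u$, the designs $X_S$ and $X_{S^c}$ are independent, with laws $D(\mu_u,\lambda)$ and $\mathrm{Poi}(t\Psi(q_u)\mu)$.*

**Lemma 4 (Gaussian comparison).** *Suppose in addition that $\psi\le1$. Let $g\sim\mathcal{CN}\big(0,t^{-1}(\Sigma+\lambda I)^{-1}\big)$ be independent of $\bar X\sim D(\mu,\lambda)$. Then for all $F\ge0$,*
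$$\mathbb E\big[F(u,X_S)\mathbf 1_{[\text{no failure}]}\big]\ \ge\ \mathbb E\Big[F(g,\bar X)\prod_{x\in\bar X}\psi\big(q_g(x)\big)\Big].$$

**Proof sketch of Theorem 1.** Take $\psi=\mathbf 1_{[0,1)}$ in Lemma 4. The product becomes the indicator that $q_g(x)<1$ for all $x\in\bar X$. Each $q_g(x)$ is exponential with mean $\ell(x)/t$, so each point violates this condition with probability $e^{-t/\ell(x)}$.

The rule also has a convenient computational form.

**Lemma 5 (Log-concavity).** *Let $\psi=\mathbf 1_{[0,1)}$ and $H=X^\top X+\alpha I\succ0$. The density $\rho$ of $u$ given $X$ is log-concave, and*
$$1-u^*Hu\ \le\ \rho(u)/\rho(0)\ \le\ e^{d-u^*Hu}.$$
*Given $X$ and $u$, the selected design has the discrete determinantal law $D\big(\sum_i(1-q_u(x_i))^{-1}\delta_{x_i},\alpha\big)$.*

The upper bound lets one draw $u$ exactly by rejection from a Gaussian. This uses no further data, but it takes $e^d$ proposals on average. The two bounds also show that $\rho$ is well rounded after whitening by $H$. Log-concave samplers (Lovász and Vempala, 2006) therefore implement the rule with total variation error $\epsilon$ in time polynomial in $m$, $d$ and $\log(1/\epsilon)$.

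## 5 An exact sampler

By Lemma 3, the selected design is exact for a known reweighting of $\mu$. We repair the reweighting by searching fresh samples for points that were given too little weight. Usually there are none, and we are done. Otherwise we can afford a slow method.

Replacing $x$ by $x/\sqrt a$ and $\lambda$ by $\lambda/a$, we may assume that $a=1$. Set
$$b=(N+2)\kappa,\qquad\eta=\frac1{8b},\qquad t=18K\log b,\qquad K'=\frac{\kappa K}\eta,\qquad k(\theta)=\min\Big(\frac K\theta,K'\Big).$$
Let $\psi$ equal $1$ on $[0,\frac12)$, equal $\eta$ on $[\frac12,\frac12+\frac1{2\eta})$, and vanish elsewhere. This is a mixture of two uniform densities. Hence the $\psi$-rule is determinantal priority sampling applied after an independent random rescaling of each point.

Given $u$, put $h(x)=\psi(q_u(x))$. For $\theta\in[0,1]$ define
$$\nu_\theta=\big(h+\theta(1-h)\big)\mu,\qquad A_\theta=\Sigma_{\nu_\theta}+\lambda I,\qquad\ell_\theta(x)=x^\top A_\theta^{-1}x.$$
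Let $P_{\theta,x}$ be the law of $\{x\}\cup Z$, where $Z$ has law proportional to $\Delta_\lambda(\{x\}\cup Z)\,\nu_\theta^*(dZ)$.

**Algorithm.**

1. *Select.* Draw $X\sim\mathrm{Poi}(t\mu)$ and apply the $\psi$-rule with $\alpha=t\lambda$. Accept if the rule does not fail and, in case $\lambda<\frac12$, also $\kappa K\|u\|^2\le\frac1{2\eta}$. Repeat with fresh samples until acceptance.
2. *Screen.* Draw a Poisson process of pairs $(\theta,x)\in[0,1]\times\mathbb R^d$ with intensity $2k(\theta)\,d\theta\,\mu(dx)$. Keep each pair with probability $1-h(x)$. Call the kept pairs *candidates*.
3. *Repair.* Mark each candidate independently with probability $\ell_\theta(x)/(2k(\theta))$. If none is marked, return $X_S$. Otherwise take the marked candidate with the largest $\theta$ and return a draw from $P_{\theta,x}$.

Step 3 refers to the unknown matrix $A_\theta$. We simulate it exactly with the following subroutine.

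**Lemma 6 (Slow exact sampler).** *Let $\nu$ be a finite measure with $A=\Sigma_\nu+\lambda I\succeq\eta I$, with $\|x\|^2\le\eta K'$ almost everywhere, and with $\operatorname{tr}(A^{-1}\Sigma_\nu)\le N'$, where $N'\ge1$. Let $s=C_0K'N'$ for a large absolute constant $C_0$. Knowing only $\lambda,\eta,K',N'$, one can select an exact sample of $D(\nu,\lambda)$ from an expected $O(1)$ independent copies of $\mathrm{Poi}(3s\nu)$.*

**Lemma 7 (Repair).** *The algorithm returns an exact sample of $D(\mu,\lambda)$. Step 3 can be implemented with an expected $O(Kb^3)$ samples from $\mu$ per candidate.*

**Lemma 8 (Repairs are rare).** *Each round of Step 1 accepts with probability at least $\frac12$. The accepted $u$ satisfies $\mathbb E\big[\mu\{h<1\}\big]=O\big(1/(Kb^3)\big)$.*

These three lemmas are proved in Appendix C, where they are combined to give Theorem 2(a).

## 6 Conclusions

A surrogate design can be selected from i.i.d. data at the coupon collector rate, without estimating the covariance. For $\lambda=0$ and a fixed budget, ignorance of the distribution costs nothing in the worst case. With a stopping time, the exact formulas for double descent and implicit regularization hold for an estimator computed from i.i.d. data.

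Three questions remain open. Our lower bounds concern $\lambda=0$, and we do not know whether the logarithm is needed when $\lambda>0$ and $K=R^2/\lambda$. Our sampler takes $\lambda$ as its input, and does not calibrate it to a prescribed expected size. Finally, our polynomial-time implementation has an arbitrarily small error, while the exact one is efficient only in its use of samples.

## References

- N. Anari, Y. P. Liu, T.-D. Vuong (2022). Optimal sublinear sampling of spanning trees and determinantal point processes via average-case entropic independence. *FOCS*.
- S. Barthelmé, N. Tremblay, P.-O. Amblard (2023). A faster sampler for discrete determinantal point processes. *AISTATS*.
- D. Brydges, J. Imbrie (2003). Branched polymers and dimensional reduction. *Ann. of Math.*
- D. Calandriello, M. Dereziński, M. Valko (2020). Sampling from a $k$-DPP without looking at all items. *NeurIPS*.
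- C. Cheng, A. Montanari (2022). Dimension free ridge regression. arXiv:2210.08571.
- M. Dereziński (2019). Fast determinantal point processes via distortion-free intermediate sampling. *COLT*.
- M. Dereziński, D. Calandriello, M. Valko (2019). Exact sampling of determinantal point processes with sublinear time preprocessing. *NeurIPS*.
- [DLM] M. Dereziński, F. Liang, M. W. Mahoney (2019). Exact expressions for double descent and implicit regularization via surrogate random design. arXiv:1912.04533.
- M. Dereziński, M. Warmuth, D. Hsu (2022). Unbiased estimators for random design regression. *JMLR*.
- N. Duffield, C. Lund, M. Thorup (2007). Priority sampling for estimation of arbitrary subset sums. *J. ACM*.
- T. Helmuth (2016). Dimensional reduction for generalized continuum polymers. *J. Stat. Phys.*
- J. B. Hough, M. Krishnapur, Y. Peres, B. Virág (2006). Determinantal processes and independence. *Probab. Surveys*.
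- M. Huber (2016). Nearly optimal Bernoulli factories for linear functions. *Combin. Probab. Comput.*
- R. Kenyon, P. Winkler (2009). Branched polymers. *Amer. Math. Monthly*.
- G. Last, M. Penrose (2017). *Lectures on the Poisson Process*. Cambridge University Press.
- L. Lovász, S. Vempala (2006). Fast algorithms for logconcave functions: sampling, rounding, integration and optimization. *FOCS*.
- K. Mészáros, A. Postnikov (2013). Branched polymers and hyperplane arrangements. *Discrete Comput. Geom.*
- A. Mirlin, Y. Fyodorov (1991). Universality of level correlation function of sparse random matrices. *J. Phys. A*.
- T. Misiakiewicz, B. Saeed (2024). A non-asymptotic theory of kernel ridge regression: deterministic equivalents, test error, and GCV estimator. arXiv:2403.08938.
- Ş. Nacu, Y. Peres (2005). Fast simulation of new coins from old. *Ann. Appl. Probab.*
- E. Ohlsson (1998). Sequential Poisson sampling. *J. Official Statistics*.
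- R. Paes Leme, R. Niazadeh (2026). Combinatorial Bernoulli factories with polynomially many coins. arXiv:2611.17223.
- G. Parisi, N. Sourlas (1979). Random magnetic fields, supersymmetry, and negative dimensions. *Phys. Rev. Lett.*
- T. Royen (2014). A simple proof of the Gaussian correlation conjecture extended to some multivariate gamma distributions. *Far East J. Theor. Stat.*

## A Proofs for Sections 3 and 4

**Proof of Lemma 1.** Attach to each point $x$ a vector $x'$, possibly depending on its response, and let $Z'$ have these vectors as rows. Let $J\subseteq[d]$ have size $k$. Expanding both determinants shows that
$$\frac1{k!}\int\det(Z_{*,J})\det(Z'_{*,J})\,d\nu^k$$
is the principal minor of $\int xx'^\top d\nu$ indexed by $J$. Summing over $J$ and $k$, and using the Cauchy–Binet formula, gives
$$\sum_{k\le d}\frac{\lambda^{d-k}}{k!}\int\det(ZZ'^\top)\,d\nu^k=\det\Big(\lambda I+\int xx'^\top d\nu\Big).$$

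Taking $x'=x$ gives the normalization. Taking $x'=(1+\epsilon f(x))x$ and differentiating at $\epsilon=0$ gives the second identity.

For the third, take $x'=x+\epsilon yv$ with $v\in\mathbb R^d$ fixed. If the rows of $Z$ are dependent, then $\det(ZZ'^\top)=0$. Otherwise its derivative at $\epsilon=0$ is $\det(ZZ^\top)\,v^\top Z^\dagger y$. The derivative of the right side is $\det(A)\,v^\top A^{-1}\int x\,\mathbb E[y\mid x]\,d\nu$. ∎

**Proof of Lemma 2.** Allow each index $i$ its own function $\psi_i\in L^1(0,\infty)$, of either sign, with $\Psi_i(q)=\int_q^\infty\psi_i$. Let $I_S(\psi_1,\dots,\psi_m)$ be the integral of (5) over $u$. We prove that
$$\sum_SI_S(\psi_1,\dots,\psi_m)=\prod_{i=1}^m\int_0^\infty\psi_i.\tag{7}$$

First we show that $|I_S|\le\prod_i\|\psi_i\|_1$. We may assume that $\Delta_\alpha(X_S)>0$. Let $k=|S|$, and write $u=u_\parallel+u_\perp$, where $u_\parallel$ lies in the complex span of the rows of $X_S$. Bound $|\Psi_i|$ by $\|\psi_i\|_1$ and $e^{-\alpha\|u_\parallel\|^2}$ by $1$.

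The integral over $u_\perp$ equals $(\pi/\alpha)^{d-k}$, and it is absent when $k=d$. The map $u_\parallel\mapsto X_Su_\parallel\in\mathbb C^k$ has real Jacobian $\det(X_SX_S^\top)$. Finally, $\int_{\mathbb C}|\psi_i(|z|^2)|\,dz=\pi\|\psi_i\|_1$. These factors cancel $\pi^{-d}\Delta_\alpha(X_S)$, which proves the bound. Both sides of (7) are therefore continuous multilinear forms on $L^1(0,\infty)^m$.

Now let $\psi_i(q)=a_ie^{-a_iq}$ with $a_i>0$, and put $H=\alpha I+\sum_ia_ix_ix_i^\top\succ0$. By the Cauchy–Binet expansion, the left side of (7) is
$$\pi^{-d}\det(H)\int e^{-u^*Hu}\,du=1.$$
So (7) holds for exponentials. Their span is dense in $L^1(0,\infty)$, because a bounded function whose Laplace transform vanishes is zero almost everywhere. Hence (7) holds in general. ∎

**Proof of Lemma 3.** When the rule fails, every term in (5) is zero. We may therefore sum (5) over $S$ and apply (3) and (4) with no restriction on $X$. Note that $t^k\Delta_{t\lambda}(Z)=t^d\Delta_\lambda(Z)$ when $Z$ has $k$ rows. For $F,G\ge0$ we obtain
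$$\begin{aligned}&\mathbb E\big[F(u,X_S)G(X_{S^c})\mathbf 1_{[\text{no failure}]}\big]\\&\quad=\Big(\frac t\pi\Big)^d\int e^{-t\lambda\|u\|^2-V(u)}\,\mathbb E[G(X'_u)]\int F(u,Z)\,\Delta_\lambda(Z)\prod_{x\in Z}\psi(q_u(x))\,\mu^*(dZ)\,du,\end{aligned}\tag{8}$$
where $X_u'\sim\mathrm{Poi}(t\Psi(q_u)\mu)$. The inner measure is $\Delta_\lambda\,d\mu_u^*$. By Lemma 1, it has total mass $\det(\Sigma_u+\lambda I)$, and it normalizes to $D(\mu_u,\lambda)$. ∎

**Proof of Lemma 4.** Since $\psi\le1$, we have $1-\Psi(q)\le q$, and so $V(u)\le t\,u^*\Sigma u$. Hence
$$(t/\pi)^de^{-t\lambda\|u\|^2-V(u)}\ \ge\ \frac{\gamma(u)}{\det(\Sigma+\lambda I)},$$
where $\gamma$ is the density of $g$. Insert this in (8) with $G=1$. ∎

**Proof of Lemma 5.** Put $z_i=1-q_u(x_i)$. The density $\rho$ vanishes outside the convex set where all $z_i>0$. On that set,
$$\rho(u)=\pi^{-d}e^{-\alpha\|u\|^2}Q(z),\qquad Q(z)=\sum_S\Delta_\alpha(X_S)\prod_{i\notin S}z_i.$$
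For $\alpha>0$ we have $Q(z)=\alpha^d\det(\operatorname{diag}(z)+XX^\top/\alpha)$. This is log-concave and nondecreasing on the positive orthant. Letting $\alpha\downarrow0$ gives the same for $\alpha=0$. Each $z_i$ is concave in $u$, so $\rho$ is log-concave.

The lower bound is trivial unless $u^*Hu<1$. In that case it follows from
$$e^{-\alpha\|u\|^2}\prod_{i\notin S}z_i\ge1-\alpha\|u\|^2-\sum_iq_u(x_i).$$
The upper bound follows from $\psi(q)\le e^{1-q}$, $\Psi(q)\le e^{-q}$ and $|S|\le d$. Dividing (5) by $\prod_iz_i$ gives the law of $S$ given $u$. ∎

## B Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Use determinantal priority sampling with $\alpha=t\lambda$, and return $\hat X=X_S$. By Lemma 4,
$$\Pr\{\hat X\in E\}\ge\Pr\{\bar X\in E\text{ and }q_g(x)<1\text{ for all }x\in\bar X\}.$$

The Gaussian correlation inequality (Royen, 2014) states that a centered Gaussian measure $\gamma$ satisfies $\gamma(B\cap B')\ge\gamma(B)\gamma(B')$ for symmetric convex sets $B,B'$. Each set $\{u:q_u(x)<1\}$ is symmetric and convex in $\mathbb R^{2d}$, and $g$ lies in it with probability $1-e^{-t/\ell(x)}$. Conditioning on $\bar X$ and applying the inequality repeatedly gives (1).

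By (1) and Lemma 1,
$$d_{\rm TV}(\hat X,\bar X)\le1-\mathbb E\prod_{x\in\bar X}\big(1-e^{-t/\ell(x)}\big)\le\mathbb E\sum_{x\in\bar X}e^{-t/\ell(x)}=\mathbb E_\mu[\ell e^{-t/\ell}].$$
If $\lambda=0$, then $\bar X$ has $d$ points, and the first inequality gives the upper bound in (2).

For the lower bound, let $\mu_0$ put mass $1/K$ on each of $\sqrt Ke_1,\dots,\sqrt Ke_d$, and put the remaining mass on $0$. Then $\Sigma=I$ and $\ell\le K$. The design $D(\mu_0,0)$ consists of the $d$ nonzero atoms with probability one. The sample contains all of them with probability $(1-e^{-t/K})^d$. So no rule has a smaller error, even one designed for $\mu_0$. ∎

**Remark (Fixed sample size).** Let $\lambda=0$ and $X\sim\mu^m$ with $m\ge d$. The same rule satisfies
$$d_{\rm TV}(\hat X,\bar X)\le\mathbb E_\mu\big[\ell\,(1-1/\ell)_+^m\big].$$
Indeed, by (5) the density of $\hat X$ relative to $D(\mu,0)$ at $Z$ is
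$$\frac{m!\det\Sigma}{(m-d)!\,\pi^d}\int\mathbf 1_{[q_u(x)<1\ \forall x\in Z]}\,\big(\mathbb E_\mu(1-q_u)_+\big)^{m-d}du.$$
Restrict the integral to $u^*\Sigma u<1$, and use $\mathbb E_\mu(1-q_u)_+\ge1-u^*\Sigma u$. With the prefactor, $(1-u^*\Sigma u)^{m-d}$ is a probability density on this ellipsoid. Under it, $q_u(x)/\ell(x)$ has the Beta$(1,m)$ law. A union bound and Lemma 1 give the claim.

**Proof of Theorem 3.** Apply Lemma 3 with $\psi(q)=\Psi(q)=e^{-q}$. By Example 2, $u$ has the stated law given $X$. This proves the first claim.

For the second, we compute $\mathbb E[X_S^\dagger y_S]$ in two ways, using Lemma 1 each time. Given $(X,y)$, the design $X_S$ has law $D(\sum_i\delta_{x_i},t\lambda)$, so the conditional mean is $(X^\top X+t\lambda I)^{-1}X^\top y$. Given $u$, it has law $D(\mu_u,\lambda)$, so the conditional mean is the reweighted population solution.

Both computations are justified because $X_S^\dagger y_S$ is integrable. Indeed, (8) shows that the law of $X_S$ is at most $\lambda^{-d}\Delta_\lambda\,d\mu^*$, and Hadamard's inequality gives
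$$\det(ZZ^\top)\|Z^\dagger y\|\le\sum_i|y_i|\|x_i\|\prod_{j\ne i}\|x_j\|^2.\qquad∎$$

## C Proof of Theorem 2

### C.1 Proof of Lemma 6

Repeat the following round until it accepts.

1. Draw $X_0\sim\mathrm{Poi}(s\nu)$ and put $\hat A=\lambda I+X_0^\top X_0/s$. Reject unless $\hat A\succeq\frac\eta2I$. Otherwise put $\hat\ell(x)=x^\top\hat A^{-1}x$, so that $\hat\ell\le2K'\le s$.
2. Draw $X\sim\mathrm{Poi}(se^{\hat\ell/s}\nu)$ and put $H=\lambda I+X^\top X/s$. Accept with probability $\det(\hat A^{-1}H)\exp(d-\operatorname{tr}(\hat A^{-1}H))$.
3. On acceptance, return $X_S$, choosing $S$ with probability $\Delta_\lambda(X_S)s^{-|S|}/\det H$.

Both samples are obtained by thinning copies of $\mathrm{Poi}(3s\nu)$. The acceptance probability is at most one because $re^{1-r}\le1$ for $r\ge0$.

*Exactness.* Given $X_0$ and $X$, the probability of accepting and returning $X_S$ is
$$c(X_0)\,\Delta_\lambda(X_S)\,s^{-|S|}\prod_{x\in X}e^{-\hat\ell(x)/s},$$
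where $c(X_0)$ depends only on $X_0$. Apply (3) with intensity $se^{\hat\ell/s}\nu$. Given $X_0$, the returned design has a sub-probability law proportional to $\Delta_\lambda\,d\nu^*$, as required.

*Acceptance probability.* Write $\tilde B=A^{-1/2}BA^{-1/2}$ for any matrix $B$. We have $\int(x^\top A^{-1}x)^2d\nu\le K'N'$. The variance formula for Poisson sums then gives
$$\mathbb E\|\tilde{\hat A}-I\|_F^2\le1/C_0.$$
Given an $X_0$ that passes step 1, the same formula gives $\mathbb E\|\tilde H-\mathbb E\tilde H\|_F^2\le e/C_0$. Since $0\le e^{\hat\ell/s}-1\le4K'/s$, the matrix $\mathbb E\tilde H-I$ is positive semidefinite with trace at most $4/C_0$.

If $\|\tilde{\hat A}-I\|_F\le\frac18$, then step 1 is passed. So for large $C_0$, with probability at least $\frac12$, step 1 is passed and both $\tilde{\hat A}$ and $\tilde H$ are within $\frac18$ of $I$ in Frobenius norm. On this event,
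$$\|\hat A^{-1/2}H\hat A^{-1/2}-I\|_F\le\tfrac12.$$
Since $\log(1+r)-r\ge-r^2$ for $|r|\le\frac12$, the round then accepts with probability at least $e^{-1/4}$. ∎

### C.2 Proof of Lemma 7

Condition on the accepted $u$. If the rule does not fail, acceptance depends only on $u$. So Lemma 3 gives $X_S\sim D(\nu_0,\lambda)$.

*The marking probabilities are valid.* We first check that $A_0\succeq\eta I$. This is immediate if $\lambda\ge\frac12$. Otherwise, acceptance gives $q_u(x)\le\kappa K\|u\|^2\le\frac1{2\eta}$ almost surely. Thus $h\ge\eta$, and $A_0\succeq\eta(\Sigma+\lambda I)\succeq\eta I$.

We have $A_\theta\succeq A_0$ and $A_\theta\succeq\theta A_1$, where $A_1=\Sigma+\lambda I$. It follows that $\ell_\theta(x)\le k(\theta)$ almost surely.

*Exactness.* Put $Z_\theta=\det A_\theta$. The marked candidates form a Poisson process with intensity $\ell_\theta(x)(1-h(x))\,\mu(dx)\,d\theta$. Their total rate at $\theta$ is
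$$\operatorname{tr}\big(A_\theta^{-1}(A_1-A_0)\big)=\frac d{d\theta}\log Z_\theta.$$
Hence there is no mark in $(\theta,1]$ with probability $Z_\theta/Z_1$.

Apply Lemma 1 to $\nu_\theta+\epsilon\delta_x$ and compare the coefficients of $\epsilon$. This shows that the normalizing constant of $P_{\theta,x}$ is $Z_\theta\ell_\theta(x)$.

For bounded $F$, put $m_\theta=\int F\Delta_\lambda\,d\nu_\theta^*$, which is a polynomial in $\theta$. Differentiating the product measures gives
$$\frac{dm_\theta}{d\theta}=\int(1-h(x))\,Z_\theta\,\ell_\theta(x)\,P_{\theta,x}(F)\,\mu(dx).$$
Decomposing according to the largest mark, the expectation of $F$ at the output is
$$\frac{Z_0}{Z_1}\cdot\frac{m_0}{Z_0}+\int_0^1\frac{Z_\theta}{Z_1}\int\ell_\theta(x)(1-h(x))P_{\theta,x}(F)\,\mu(dx)\,d\theta=\frac{m_1}{Z_1}.$$
Since $\nu_1=\mu$, this is the expectation under $D(\mu,\lambda)$.

*Implementation.* Fix a candidate $(\theta,x)$. Put $\epsilon=1/(2k(\theta))$ and $\nu=\nu_\theta+\epsilon\delta_x$. We tag the added atom so that it can be recognized in the output.

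We have $\Sigma_\nu+\lambda I\succeq\eta I$, and squared norms are at most $\kappa K=\eta K'$. The effective dimension of $\nu$ is at most $n+1$, because $\Sigma_{\nu_\theta}\preceq\Sigma$ and the added term has rank one. So Lemma 6 applies with $N'=N+1$.

A copy of $\mathrm{Poi}(3s\nu)$ is obtained by thinning $\mathrm{Poi}(3s\mu)$ and adding tagged copies of $x$. One run of Lemma 6 therefore costs $O(K'N')=O(Kb^3)$ samples on average. Its output contains the tagged point with probability
$$c=1-\frac{\det A_\theta}{\det(A_\theta+\epsilon xx^\top)}=\frac{\epsilon\ell_\theta(x)}{1+\epsilon\ell_\theta(x)}\le\frac13.$$
Conditionally on this event, the output has law $P_{\theta,x}$.

The required marking probability is
$$\epsilon\ell_\theta(x)=\frac c{1-c}=\sum_{j\ge1}2^{-j}(2c)^j.$$
By Huber (2016), independent coins of unknown bias $c\in[0,\frac13]$ can be turned into a coin of bias exactly $2c$, with an expected number of flips bounded by an absolute constant. Draw $J$ with $\Pr\{J=j\}=2^{-j}$, generate $J$ coins of bias $2c$, and mark the candidate if all of them show heads. This takes $O(1)$ runs on average.

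To draw from $P_{\theta,x}$, repeat fresh runs until the tagged point appears. This takes $1/c$ runs on average, and it is needed with probability at most $c/(1-c)$. It thus adds at most $\frac32$ expected runs per candidate. Wald's identity gives the stated cost. ∎

### C.3 Proof of Lemma 8

Put $\delta=Ne^{-t/(2K)}=Nb^{-9}\le b^{-8}$. Let $p=p_{t,\lambda}$, and let $\gamma$ be the density of $g$. Lemma 4 gives $p\ge r\gamma$, where
$$r(u)=\mathbb E\prod_{x\in\bar X}\psi(q_u(x))\in[0,1].$$
Since $\Pr\{q_g(x)\ge\frac12\}=e^{-t/(2\ell(x))}$, a union bound and Lemma 1 give $\int r\gamma\ge1-\delta$. Therefore
$$p=r\gamma+p',\qquad0\le p'\le p,\qquad\int p'\le\delta.\tag{9}$$

*Acceptance.* If $\lambda\ge\frac12$, every round accepts. If $\lambda<\frac12$, then $n=d-\lambda\operatorname{tr}(\Sigma+\lambda I)^{-1}\ge d/2$. Hence $\mathbb E\|g\|^2\le d/t\le N/K$, using $t\ge2K$. By Markov's inequality,
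$$\Pr\Big\{\kappa K\|g\|^2>\frac1{2\eta}\Big\}\le2\eta\kappa N\le\frac14.$$
So a round accepts with probability at least $1-\delta-\frac14\ge\frac12$.

*A tail bound for $V$.* We compare (6) at the parameters $(t,\lambda)$ and $(t/2,2\lambda)$. Wherever $p(u)>0$,
$$e^{V(u)/2}p(u)=\frac{\det(\Sigma_u+\lambda I)}{\det(\frac12\Sigma_u+\lambda I)}\,p_{t/2,2\lambda}(u).$$
Let $\beta_i\in[0,1]$ be the eigenvalues of $\Sigma_u(\Sigma_u+\lambda I)^{-1}$. Their sum is at most $n$, because $\Sigma_u\preceq\Sigma$. The ratio of determinants is
$$\prod_i(1-\beta_i/2)^{-1}\le\prod_i2^{\beta_i}\le2^n.$$
By Lemma 3, $p_{t/2,2\lambda}$ has mass at most one. Thus $\int e^{V/2}p\le2^n$, and the $p$-mass of $\{V>2n+2v\}$ is at most $e^{-v}$ for every $v\ge0$. It follows that
$$\int V^2p\le C(n+1)^2\le Cb^2.$$

*The underweighted mass.* Put $M(u)=\mu\{h<1\}=\mu\{q_u\ge\frac12\}$. We bound its integral against each part of (9).

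The function $\ell\mapsto e^{-t/(2\ell)}/\ell$ is increasing on $(0,t/2]$, and $K\le t/2$. Hence
$$\int M\gamma=\mathbb E_\mu e^{-t/(2\ell)}\le\frac nKe^{-t/(2K)}\le\frac\delta K.$$
Next, $1-\Psi(q)\ge\frac12$ for $q\ge\frac12$, so $M\le2V/t\le V/K$. The Cauchy–Schwarz inequality gives
$$\int Mp'\le\frac1K\Big(\delta\int V^2p\Big)^{1/2}\le\frac{Cb\sqrt\delta}K\le\frac C{Kb^3}.$$
Conditioning on acceptance at most doubles the sum of these two bounds. ∎

### C.4 Finishing the proof of Theorem 2

**Upper bound.** The output is exact by Lemma 7. By Lemma 8 and Wald's identity, Step 1 uses at most $2t=O(K\log b)$ samples on average. Step 2 uses on average
$$2\int_0^1k(\theta)\,d\theta=2K\big(1+\log(\kappa/\eta)\big)=O(K\log b)$$
samples. By Lemma 8, the expected number of candidates is $O(K\log b)\cdot O(1/(Kb^3))$. By Lemma 7, each candidate costs $O(Kb^3)$ samples on average. So Step 3 also uses $O(K\log b)$ samples, which proves (a).

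**Lower bound.** We may take $a=1$. Let $\mu_0$ be the distribution from Appendix B, which satisfies Assumption 1. Under $\mu_0$, the algorithm must see all $d$ nonzero atoms. Hence
$$\mathbb E_{\mu_0}[T]\ge K\sum_{j=1}^d\frac1j\ge K\log(d+1).\tag{10}$$

Form $\mu_1$ from $\mu_0$ by moving mass $1/K$ from $0$ to $z=-\sqrt{\kappa K}\,e_1$. Its second moment matrix is $I+\kappa e_1e_1^\top$, so it also satisfies Assumption 1. The design $D(\mu_1,0)$ omits $z$ with probability $1/(\kappa+1)$.

On the support of $\mu_0$, the likelihood ratio of $\mu_1$ to $\mu_0$ is at least $\beta=1-1/(K-d)$. The algorithm omits $z$ whenever it stops without having seen $z$. A change of measure and Jensen's inequality therefore give
$$\frac1{\kappa+1}\ \ge\ \mathbb E_{\mu_0}\big[\beta^T\big]\ \ge\ \beta^{\mathbb E_{\mu_0}[T]}.$$
Since $\log(1/\beta)\le1/(K-d-1)\le2/K$, we obtain
$$\mathbb E_{\mu_0}[T]\ge\tfrac12K\log(\kappa+1).\tag{11}$$
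Adding one third of (10) to two thirds of (11) proves (b). ∎
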